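\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eqd}{\stackrel{d}{=}}

\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}

\title{A short real-variable proof of the positive scale-mixture order of generalized Gaussian laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $r>0$, let $X_r$ have density proportional to $\exp(-|x|^r/2)$ on the real line. Salazar proved that $X_p\eqd VX_q$ for some $V>0$ independent of $X_q$ exactly when $p\le q$, that the law of $V$ is unique, and that for $p<q$ it is a rescaled size-biased power of a positive stable variable. We derive the whole theorem from the formula for the density of $VX_q$. For existence, the size-biasing weight cancels the Jacobian in this formula. For the converse, the values of the formula at the points $n^{1/q}$ give the moments of a probability law on $(0,1)$. These moments determine the law of $V$, and the variance they prescribe is negative when $p>q$. The proof uses no Mellin transform, no characteristic function and no property of the gamma function.
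\end{abstract}

\end{frontmatter}

\section{Introduction}

The generalized Gaussian variable $X_r\sim N_r(0,1)$ of shape $r>0$ has density
\begin{equation}
f_r(x)=c_r\exp\left(-\frac{|x|^r}{2}\right),\qquad x\in\R .
\label{eq:density}
\end{equation}
Thus $X_1$ is a Laplace variable and $X_2$ is standard normal. We shall not need the value of the normalizing constant $c_r$. The question considered here is for which $p,q>0$ there is a representation
\begin{equation}
X_p\eqd VX_q,\qquad V>0,\quad V\text{ independent of }X_q .
\label{eq:product}
\end{equation}
We call any such $V$ a \emph{factor}.

The case $q=2$ is classical. \citet{Andrews1974} characterized normal scale mixtures by reading their densities as Laplace transforms in $x^2$. \citet{West1987} expressed the mixing laws of exponential-power distributions through positive stable densities, and \citet{Gomez2008} gave a multivariate version.

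\citet{Dytso2018} posed the problem for arbitrary $p$ and $q$. Their Proposition~5 provides a factor when $p\le q\le2$, and their Proposition~15 excludes one when $p>q$. The full classification, with uniqueness and an explicit factor, is Theorem~1 of \citet{Salazar2026}. For existence, that proof computes the complex moments of $|X_r|$, of a stable variable and of its size-biased power. It then identifies two laws by their characteristic functions and restores the signs. Uniqueness is deduced from the absence of zeros of the gamma function, and nonexistence from Stirling's formula on vertical lines.

The existence statement is also equivalent to an older identity. For $0<\alpha<1$ and $\theta>0$, let $\gamma_\theta$ be a gamma variable of shape $\theta$. Let $S_{\alpha,\theta}$ be independent of it, with the positive $\alpha$-stable law tilted by $s^{-\theta}$. \citet[Proposition~2.8(ii)]{James2010} proves
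\begin{equation}
\gamma_{\theta/\alpha}^{1/\alpha}\eqd\gamma_\theta/S_{\alpha,\theta},
\label{eq:james}
\end{equation}
and notes that this is a variant of Lemma~6 of \citet{BertoinYor2001}. Since $|X_r|^r/2\eqd\gamma_{1/r}$, the choice $\alpha=p/q$, $\theta=1/q$ yields a factor for $p<q$. James inserts the stable Laplace transform into a density and obtains \eqref{eq:james} with an extra stable multiplier on each side, which he removes by a cancellation property of stable laws.

This note gives a shorter and more elementary proof of Salazar's theorem in full, using none of the results above. Its existence step is the Laplace-transform idea found in the work of West and James, applied directly to $f_q$ so that no multiplier has to be removed. The main saving is in the converse, where uniqueness and nonexistence both follow from one observation: a factor produces a probability law $\mu$ on $(0,1)$ with
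\[
\int z^n\,\mu(\mathrm{d}z)=\exp\left(-\tfrac12 n^{p/q}\right),\qquad n=0,1,2,\ldots .
\]
A law on a bounded interval is determined by its moments, and its variance is nonnegative. The passage from a Laplace transform to moments on the unit interval is a standard device \citep[Section~XIII.1]{Feller1971}, and the variance inequality is an instance of the log-convexity of Laplace transforms. Our contribution is to show that these tools suffice for the entire classification.

\paragraph{Contents.} Section~\ref{sec:prelim} contains two definitions and the density formula. The theorem is proved in Section~\ref{sec:theorem}. Section~\ref{sec:consequences} carries the argument to $\R^d$ and works through one example, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

Two notions enter the statement of the theorem.

\begin{definition}[Positive stable variable]
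For $0<\alpha<1$, we write $S_\alpha$ for a random variable in $(0,\infty)$ with
\begin{equation}
\E e^{-uS_\alpha}=e^{-u^\alpha},\qquad u\ge0 .
\label{eq:stable}
\end{equation}
\end{definition}

We use nothing about $S_\alpha$ beyond \eqref{eq:stable}. Its classical construction is recalled in Remark~\ref{rem:stable}.

\begin{definition}[Size-biasing]
If $Y>0$ has finite mean, a size-biased version of $Y$ is a variable $Y^*>0$ such that
\[
\E h(Y^*)=\frac{\E[Yh(Y)]}{\E Y}\qquad\text{for all measurable }h\ge0 .
\]
In particular, $cY^*$ is a size-biased version of $cY$ for each constant $c>0$.
\end{definition}

The only lemma restates \eqref{eq:product} in terms of densities.

\begin{lemma}[Density formula]
\label{lem:density}
Let $p,q>0$, and let $V>0$ be independent of $X_q$. Then $V$ is a factor if and only if
\begin{equation}
\E\left[V^{-1}f_q(x/V)\right]=f_p(x)\qquad\text{for every }x\ge0 .
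\label{eq:criterion}
\end{equation}
\end{lemma}

\begin{proof}
Both sides are even functions of $x\in\R$, and conditioning on $V$ shows that the left side is a density of $VX_q$. So \eqref{eq:criterion} implies that $V$ is a factor. Conversely, a factor satisfies the equality almost everywhere. Given $x\ge0$, choose points $x_k\downarrow x$ at which it holds. Then $f_q(x_k/V)\uparrow f_q(x/V)$ and $f_p(x_k)\to f_p(x)$, so monotone convergence gives the equality at $x$.
\end{proof}

\section{The factorization theorem}
\label{sec:theorem}

\begin{theorem}[Scale-mixture classification; \citealp{Salazar2026}]
\label{thm:main}
Let $p,q>0$. A variable $V>0$, independent of $X_q$ and satisfying $X_p\eqd VX_q$, exists if and only if $p\le q$, and its law is then unique. For $p=q$ it is $V=1$. For $p<q$, the variable $S_{p/q}^{-1/q}$ has finite mean and
\begin{equation}
V\eqd 2^{1/p-1/q}\left(S_{p/q}^{-1/q}\right)^* .
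\label{eq:factor}
\end{equation}
\end{theorem}

\begin{proof}
Write $\alpha=p/q$ and $m=c_q/c_p$.

\emph{Existence.} If $p=q$, then $V=1$ is a factor. If $p<q$, put $T=2^{1/p-1/q}S_\alpha^{-1/q}$. By \eqref{eq:stable}, for every $x\in\R$,
\begin{equation}
\E f_q(x/T)=c_q\,\E\exp\left(-2^{-q/p}|x|^qS_\alpha\right)=c_q\,e^{-|x|^p/2}=mf_p(x).
\label{eq:T}
\end{equation}
Integrating over $x$ gives $\E T=m<\infty$, by Tonelli's theorem. We may therefore take $V=T^*$ independent of $X_q$; this is the variable in \eqref{eq:factor}. Then
\[
\E\left[V^{-1}f_q(x/V)\right]=\frac1m\,\E\left[T\cdot T^{-1}f_q(x/T)\right]=f_p(x),
\]
so $V$ is a factor by Lemma~\ref{lem:density}.

\emph{Necessity and uniqueness.} Now let $p,q>0$ be arbitrary, and let $V$ be any factor. Put $Z=\exp(-V^{-q}/2)\in(0,1)$, and define a measure on $(0,1)$ by
\[
\mu(A)=m\,\E\left[V^{-1}\mathbf 1_{\{Z\in A\}}\right].
\]
At $x=n^{1/q}$, formula \eqref{eq:criterion} reads
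\begin{equation}
\int z^n\,\mu(\mathrm{d}z)=e^{-n^\alpha/2},\qquad n=0,1,2,\ldots .
\label{eq:moments}
\end{equation}
The cases $n=0,1,2$ show that $\mu$ is a probability law with variance
\[
e^{-2^\alpha/2}-e^{-1}.
\]
This number must be nonnegative. Hence $2^\alpha\le2$, that is, $p\le q$.

Since polynomials are dense in $C[0,1]$, the moments \eqref{eq:moments} determine $\mu$. In turn, $\mu$ determines the law of $V$. Indeed, $V=v(Z)$ with $v(z)=(-2\log z)^{-1/q}$, so for every Borel set $B$,
\[
\Prob(V\in B)=\frac1m\int v(z)\,\mathbf 1_{\{v(z)\in B\}}\,\mu(\mathrm{d}z).\qedhere
\]
\end{proof}

For $p\le q$, write $V_{p,q}$ for a variable with the factor law. As in \citet{Salazar2026}, uniqueness gives a composition rule.

\begin{corollary}[Composition of factors]
If $0<p\le q\le r$ and $V_{p,q}$, $V_{q,r}$ are independent, then $V_{p,q}V_{q,r}\eqd V_{p,r}$.
\end{corollary}

\begin{proof}
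With all variables independent, $V_{p,q}V_{q,r}X_r\eqd V_{p,q}X_q\eqd X_p$. So the product is a factor for the pair $(p,r)$, and Theorem~\ref{thm:main} identifies its law.
\end{proof}

\begin{remark}[Existence of the stable variable]
\label{rem:stable}
The statement of Theorem~\ref{thm:main} presupposes $S_\alpha$. To leave nothing to citation, we recall the usual Poisson construction. For $0<\alpha<1$, the integral $\int_0^\infty(1-e^{-s})s^{-1-\alpha}\dd s$ is finite. By scaling, a suitable multiple $\nu$ of the measure $s^{-1-\alpha}\dd s$ therefore satisfies
\[
\int_0^\infty(1-e^{-us})\,\nu(\mathrm{d}s)=u^\alpha,\qquad u>0 .
\]
Independently for each $k\in\mathbb Z$, put $I_k=[2^k,2^{k+1})$ and let $J_k$ be the sum of a Poisson number, with mean $\nu(I_k)$, of independent variables with law $\nu(\,\cdot\cap I_k)/\nu(I_k)$. Conditioning on the number of terms gives
\[
\E e^{-uJ_k}=\exp\left(-\int_{I_k}(1-e^{-us})\,\nu(\mathrm{d}s)\right).
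\]
Hence $S=\sum_kJ_k$ satisfies $\E e^{-uS}=e^{-u^\alpha}$ for $u>0$. Letting $u\downarrow0$ and $u\to\infty$ shows that $0<S<\infty$ almost surely.
\end{remark}

\section{Consequences and a benchmark case}
\label{sec:consequences}

\citet{Salazar2026} suggests looking for radial analogues of the theorem. The proof above supplies them, because the dimension enters only through the Jacobian. The existence part of the next statement can also be obtained from \eqref{eq:james} with $\theta=d/q$. For Euclidean norms and $q=2$, it is due to \citet{Gomez2008}.

\begin{proposition}[Radial laws in $\R^d$]
Let $\rho:\R^d\to[0,\infty)$ be continuous and positive away from the origin, with $\rho(tx)=t\rho(x)$ for $t>0$. For $r>0$, let $Y_r$ have density proportional to $\exp(-\rho(x)^r/2)$. For $p,q>0$, a scalar $V>0$, independent of $Y_q$ and satisfying $Y_p\eqd VY_q$, exists if and only if $p\le q$, and its law is then unique. For $p<q$, this law is
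\[
\Prob(V\in B)=\frac{\E\left[T^d\mathbf 1_{\{T\in B\}}\right]}{\E T^d},\qquad T=2^{1/p-1/q}S_{p/q}^{-1/q}.
\]
\end{proposition}

\begin{proof}
Let $f_r=c_re^{-\rho^r/2}$ now denote the density of $Y_r$, and again put $m=c_q/c_p$. The density of $VY_q$ is $\E[V^{-d}f_q(x/V)]$. Thus $Y_p\eqd VY_q$ means that
\begin{equation}
m\,\E\left[V^{-d}\exp\left(-\tfrac12t^qV^{-q}\right)\right]=e^{-t^p/2}
\label{eq:radial}
\end{equation}
holds at $t=\rho(x)$ for almost every $x$. Each shell $\{t_1<\rho<t_2\}$ with $0\le t_1<t_2$ is open and nonempty. So \eqref{eq:radial} then holds for a dense set of $t\ge0$, and hence for all $t\ge0$ by the monotone limit used in Lemma~\ref{lem:density}.

For $p=q$, take $V=1$. For $p<q$, identity \eqref{eq:T} holds with $\rho(x)$ in place of $|x|$. Integrating it over $\R^d$ gives $\E T^d=m$, and the stated law satisfies \eqref{eq:radial} because the weight $T^d$ cancels $T^{-d}$.

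Conversely, suppose that $V$ satisfies \eqref{eq:radial}, and define $Z$ and $v$ as before. Taking $t=n^{1/q}$ gives \eqref{eq:moments} for $\mu(A)=m\,\E[V^{-d}\mathbf 1_{\{Z\in A\}}]$. This forces $p\le q$ and determines $\mu$. The law of $V$ is then the image of $m^{-1}v(z)^d\mu(\mathrm{d}z)$ under $v$.
\end{proof}

\begin{example}[The Laplace and Gaussian laws]
For $p=1$ and $q=2$, Theorem~\ref{thm:main} represents the Laplace law as a normal scale mixture with factor $\sqrt2\,(S_{1/2}^{-1/2})^*$. For $p=2$ and $q=1$, a factor would produce a law with mean $e^{-1/2}$ and second moment $e^{-2}$, which is less than the squared mean $e^{-1}$. So the values of the normal density at $0$, $1$ and $2$ already show that it is not a scale mixture of Laplace densities.
\end{example}

\section{Conclusion}
\label{sec:conclusion}

All parts of the classification come from the density formula \eqref{eq:criterion}. The stable variable appears because $e^{-|x|^p/2}$ is a stable Laplace transform in $|x|^q$ when $p<q$, and size-biasing appears because it cancels the Jacobian $V^{-1}$. The values of the density at the points $n^{1/q}$ determine the factor law, and the first three of them exclude $p>q$. The same argument applies to radial laws in $\R^d$, provided both laws are built from the same homogeneous function $\rho$.

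\end{document}
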